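# Causal States from Two Inequalities: Averaging and Merging, Optimality and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalizi and Crutchfield showed that the causal states of a stationary process on a countable alphabet predict as well as any function of the past, have the least entropy among equally good predictors, and are unique in doing both. We give a short proof from two elementary inequalities, both proved here. It uses no relative entropy, mutual information, chain rule, or equality case of Jensen's inequality. As in the original, "equally good" refers to finite conditional entropies, and uniqueness requires finite statistical complexity; neither condition can simply be dropped. We also recover the minimal stochasticity of the causal transitions, among equally good predictors with standard Borel state spaces.

**Keywords:** causal states, ε-machine, entropy, prediction, sufficient statistic.

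## I. Introduction

A forecaster who cannot keep the whole past must decide what to forget. Computational mechanics supplies a rule: identify two histories when they give the same probabilities to all futures [2]. The resulting classes are the *causal states*, and with their transitions they form the *ε-machine*.

Shalizi and Crutchfield justified this rule in Theorems 1–3 of Ref. [1]. For a stationary process on a countable alphabet, no function of the past leaves less uncertainty about the future than the causal state does. A function that leaves the same finite uncertainty at every horizon has at least as much entropy. If it also has the same finite entropy, it is almost surely the causal state under another name. Their Theorem 4 adds that no such optimal predictor has less random transitions.

We derive these results from two observations. Averaging a forecast raises its entropy by at least half the mean square of the change. Merging states can only increase the probability of the state one occupies. The first observation gives optimal prediction and shows that every optimal predictor determines the causal state. The second gives minimality and uniqueness.

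Section II reviews earlier proofs and says what we take from them. Section III proves the two inequalities, Sec. IV defines the states, and Sec. V proves the theorems. We close with a comparison and an appendix on the finiteness conditions. The proofs can be read starting from Sec. III.

## II. Earlier Proofs

### A. Mixtures of States

Grassberger proposed measuring complexity by the information needed for optimal prediction [3], and Crutchfield and Young introduced causal states [2]. Preliminary optimality results appeared in Ref. [4].

The proof in Ref. [1] writes each rival state's prediction as a mixture of causal-state predictions. It applies the equality case of the concavity of entropy, and then passes through strictly and weakly homogeneous sets of histories to show that an optimal rival refines the causal states. Information identities finish the argument. Barnett and Crutchfield carry this method over to channels [5]. For finite models, Loomis and Crutchfield strengthen minimality to a majorization statement by merging states [6]. Measure-theoretic treatments include Refs. [7–9].

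### B. Relative Entropy

The simplest earlier route we know belongs to the classical theory of sufficiency [10, 11]. Recent accounts are given by Domb [12, Prop. 1, Thm. 1, Cor. 1] and, for the first two steps below, by Wang and Dai [13, Thms. 1–3]. For our problem it runs as follows.

1. Express the rival's excess uncertainty as an expected relative entropy.
2. Use Gibbs' inequality and its equality case to conclude that an optimal rival determines the causal state.
3. Use data processing and the chain rule to compare the two state entropies.
4. Turn a vanishing conditional entropy into an inverse function.

For one-step prediction, Hong [14, App. A.3] replaces the first two steps by the equality condition for the entropy of an averaged forecast. That is the closest precedent we know for the first half of our proof.

### C. Synopsis

We keep the plan of Ref. [1]: optimality implies refinement, and refinement implies the rest. Treating the prediction itself as the state is also an old idea [7], as is listing it word by word [15, 16].

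Our two inequalities are classical too. Lemma 1 is a conditional form of Jensen's inequality for strongly concave functions [17], which goes back to Hölder's defect formula [18]. Lemma 2 is the familiar fact that a function cannot increase entropy [11], proved pointwise.

Our contribution is to arrange the argument so that these two facts replace all four steps above. The only outside results needed for Theorems 1–3 are the basic properties of conditional expectation. These include the non-strict Jensen inequality: if $\psi$ is continuous and concave on $[0,1]$ and $0\le p\le1$, then $\mathrm E\,\psi(\mathrm E[p\mid R])\ge \mathrm E\,\psi(p)$.

## III. Averaging and Merging

Random variables take values in measurable spaces whose points are measurable, and all maps are measurable. Logarithms are natural; dividing by $\ln 2$ converts to bits. Put $\varphi(t)=-t\ln t$, with $\varphi(0)=0$.

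**Definition 1 (Entropy).** For a random variable $U$, let $m_U(u)=\mathrm P(U=u)$ and
$$H[U]=\mathrm E\,[-\ln m_U(U)]\in[0,\infty].$$

When $U$ is concentrated on a countable set, this is Shannon's sum $\sum_u\varphi(m_U(u))$. Otherwise it is infinite.

**Lemma 1 (Averaging Lemma).** *Let $p$ be a random variable in $[0,1]$, let $R$ be any random variable, and put $q=\mathrm E[p\mid R]$. Then*
$$\mathrm E\,\varphi(q)\ \ge\ \mathrm E\,\varphi(p)+\tfrac12\,\mathrm E\,(p-q)^2 .$$

*Proof.* The function $\varphi(t)+t^2/2$ is continuous on $[0,1]$, and it is concave because its second derivative is $1-1/t$. Jensen's inequality therefore gives
$$\mathrm E\,\varphi(q)\ge \mathrm E\,\varphi(p)+\tfrac12(\mathrm E\,p^2-\mathrm E\,q^2).$$
Since $\mathrm E\,pq=\mathrm E\,q^2$, the bracket equals $\mathrm E\,(p-q)^2$. QED.

**Lemma 2 (Merging Lemma).** *If $V=g(U)$ almost surely, then $H[V]\le H[U]$. If moreover $H[V]=H[U]<\infty$, then $g$ is one-to-one on a countable set $D$ with $\mathrm P(U\in D)=1$.*

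*Proof.* The event $U=u$ almost surely implies $V=g(u)$, so
$$m_U(u)\le m_V(g(u)).$$
Put $u=U$, apply $-\ln$, and take expectations to get the first claim.

If the expectations are equal and finite, the integrands are almost surely equal and finite. Thus $U$ lies almost surely in the countable set
$$D=\{u:\ m_U(u)=m_V(g(u))>0\}.$$
Each $u\in D$ accounts for the entire probability of $g(u)$, so no second point of $D$ has the same image. QED.

## IV. Processes and Their States

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a countable alphabet. Ergodicity is not assumed. Write $\overleftarrow X=\dots X_{-2}X_{-1}$ for the past and $\overrightarrow X^L=X_0\dots X_{L-1}$ for the next $L$ symbols.

### A. Rivals

**Definition 2 (Rivals).** A *rival* is a function $R=\eta(\overleftarrow X)$ of the past. Its *statistical complexity* is $H[R]$.

This covers every partition of the histories into measurable cells, however many. Take the cells as points, and call a set of cells measurable when its union is.

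For each word $w$ of length $L\ge1$, fix $[0,1]$-valued versions of
$$p_w=p_w(\overleftarrow X)=\mathrm P(\overrightarrow X^L=w\mid\overleftarrow X),\qquad q_w=q_w(R)=\mathrm P(\overrightarrow X^L=w\mid R).$$
By the tower property,
$$q_w=\mathrm E[p_w\mid R].\tag{1}$$
The uncertainty that the rival leaves is the usual conditional entropy,
$$H[\overrightarrow X^L\mid R]=\sum_{|w|=L}\mathrm E\,\varphi(q_w).\tag{2}$$

### B. Causal States

**Definition 3 (Causal States).** The *causal state* of a history $x$ is the real sequence $\epsilon(x)=(p_w(x))_w$, indexed by all nonempty words. We write $\mathcal S=\epsilon(\overleftarrow X)$.

Two histories have the same value of $\epsilon$ exactly when they agree on the probability of every finite future. The level sets of $\epsilon$ are therefore the causal states of Ref. [1, Sec. IV A]. There are countably many words, so another choice of versions changes $\epsilon$ only on a null set.

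Since $p_w$ is a coordinate of $\mathcal S$, we have $\mathrm E[p_w\mid\mathcal S]=p_w$. Taking $R=\mathcal S$ in Eqs. (1) and (2) gives
$$H[\overrightarrow X^L\mid \mathcal S]=\sum_{|w|=L}\mathrm E\,\varphi(p_w).\tag{3}$$

A prime marks the state one step later: $R'=\eta(\overleftarrow XX_0)$ and $\mathcal S'=\epsilon(\overleftarrow XX_0)$. The *ε-machine* consists of $\epsilon$ and the labeled transition probabilities, that is, the conditional law of $(X_0,\mathcal S')$ given $\mathcal S$.

## V. Optimality and Uniqueness

The theorems are numbered as in Ref. [1].

**Theorem 1 (Causal States Predict Best).** *For every rival $R$ and every $L\ge1$,*
$$H[\overrightarrow X^L\mid R]\ \ge\ H[\overrightarrow X^L\mid\mathcal S]+\tfrac12\sum_{|w|=L}\mathrm E\,(p_w-q_w)^2.\tag{4}$$

*Proof.* By Eq. (1), Lemma 1 applies to each pair $p_w,q_w$. Sum over the words of length $L$ and use Eqs. (2) and (3). All terms are nonnegative, so this is valid even if the sums diverge. QED.

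*Remark.* Theorem 1 of Ref. [1] is Eq. (4) without the last term. That term could also be obtained from Pinsker's inequality. Keeping it makes the next lemma immediate.

**Definition 4 (Prescience).** A rival $R$ is *prescient* if $H[\overrightarrow X^L\mid R]=H[\overrightarrow X^L\mid\mathcal S]<\infty$ for all $L$.

Finiteness is automatic on a finite alphabet. On an infinite one it is the standing convention of Ref. [1, Sec. III C].

**Lemma 3 (Prescient Rivals Refine the Causal States).** *If $R$ is prescient, then $\mathcal S=g(R)$ almost surely, where $g(r)=(q_w(r))_w$.*

*Proof.* The last term of Eq. (4) vanishes for every $L$. So $p_w=q_w$ almost surely for each of the countably many words $w$. QED.

**Theorem 2 (Causal States Remember Least).** *If $R$ is prescient, then $H[R]\ge H[\mathcal S]$.*

*Proof.* Apply Lemma 2 to $\mathcal S=g(R)$. QED.

**Theorem 3 (Only Causal States Do Both).** *Let $R$ be prescient, with $H[R]=H[\mathcal S]<\infty$. Outside a null set of histories, $g$ is a bijection from the rival states to the causal states, and $\epsilon=g\circ\eta$. This bijection preserves the labeled transition probabilities.*

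*Proof.* By Lemma 2, $g$ is one-to-one on a countable set $D$ that contains $R$ almost surely. The set of histories
$$G=\{x:\ \eta(x)\in D,\ \epsilon(x)=g(\eta(x))\}$$
has probability one, and $g$ maps $\eta(G)$ bijectively onto $\epsilon(G)$.

By stationarity, $\overleftarrow XX_0$ also lies in $G$ almost surely. Hence $(\mathcal S,X_0,\mathcal S')=(g(R),X_0,g(R'))$ is almost surely a one-to-one relabeling of $(R,X_0,R')$, and the transition probabilities correspond. QED.

*Remark.* Reference [1, Def. 4] defines statistical complexity only when its sum converges, so the hypothesis here is the original one.

This completes the proof that the ε-machine is the unique optimal predictor of least complexity. The companion result on transitions takes one more computation.

For $U$ with values in a standard Borel space, let $H[U\mid V]$ be the expected entropy, in the sense of Def. 1, of the regular conditional law of $U$ given $V$. For countable-valued $U$ this is the usual conditional entropy. The restriction on $R$ below serves only to make $H[R'\mid R]$ defined, and every countable set of states meets it.

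**Theorem 4 (Causal Transitions Are Least Random).** *If $R$ is prescient and takes values in a standard Borel space, then $H[R'\mid R]\ge H[\mathcal S'\mid\mathcal S]$.*

*Proof.* By stationarity, $p_w(\overleftarrow XX_0)=\mathrm P(X_1\dots X_L=w\mid\overleftarrow X,X_0)$. So for each symbol $a$, almost surely,
$$p_{aw}(\overleftarrow X)=\mathrm E\big[\mathbf 1_{\{X_0=a\}}\,p_w(\overleftarrow Xa)\,\big|\,\overleftarrow X\big]=p_a(\overleftarrow X)\,p_w(\overleftarrow Xa).$$
Also $\mathrm P(X_0=a,\ p_a=0)=\mathrm E[p_a\mathbf 1_{\{p_a=0\}}]=0$. Thus $\mathcal S'=\tau_{X_0}(\mathcal S)$ almost surely, where $\tau_a(s)=(s_{aw}/s_a)_w$, taken to be zero if $s_a=0$.

The law of $\mathcal S'$ given the past is therefore $\sum_a p_a\,\delta_{\tau_a(\mathcal S)}$. This depends on the past only through $\mathcal S=g(R)$. By the tower property it is also the law of $\mathcal S'$ given $\mathcal S$, and given $R$. Hence $H[\mathcal S'\mid\mathcal S]=H[\mathcal S'\mid R]$.

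By Lemma 3 and stationarity, $\mathcal S'=g(R')$ almost surely. Apply Lemma 2 to the conditional law of $R'$ given $R$, and average, to get $H[\mathcal S'\mid R]\le H[R'\mid R]$. QED.

## VI. Concluding Remarks

### A. Discussion

The table lists what each proof uses at each stage.

| Stage | Original proof [1] | Relative-entropy route (Sec. II B) | Here |
|---|---|---|---|
| Prediction | Conditioning on a function raises entropy | Relative-entropy identity; Gibbs' inequality | Lemma 1 |
| Refinement | Equality case for mixtures; homogeneous sets | Equality case of Gibbs' inequality | The same lemma |
| Minimality | Entropy of a function | Data processing | Lemma 2 |
| Uniqueness | Symmetry of mutual information; criterion for zero conditional entropy | Chain rule; criterion for zero conditional entropy | The same lemma |

The relative-entropy route is already short for a reader who takes its inputs as given. Our proof is simpler in that it removes those inputs. Their place is taken by one second derivative, one expansion of a square, and the monotonicity of probability.

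Working one word at a time also removes the need for regular conditional distributions in Theorems 1–3. The same lines handle finite, countable, and uncountable state sets. No ratio of forecasts appears in those proofs, so words of probability zero need no separate treatment.

### B. Limitations and Extensions

The appendix shows that neither finiteness condition can simply be deleted. The one in Def. 4 can be replaced, however. Call $R$ prescient when $\mathrm E\,\varphi(q_w)=\mathrm E\,\varphi(p_w)$ for every word $w$. These quantities are always finite. By Lemma 1, this definition agrees with Def. 4 when the sums in Eq. (3) converge, and it implies $p_w=q_w$ almost surely in all cases. Lemma 3 and Theorems 2–4 then hold unchanged.

As in Refs. [12, 13], a rival may also be randomized, provided it is independent of the future given the past. Equation (1) still holds, and so do Theorems 1 and 2. If such a rival is prescient and $H[R]=H[\mathcal S]<\infty$, Lemma 2 again makes it almost surely a relabeling of $\mathcal S$.

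## Appendix: Why Finiteness Is Needed

*Infinite uncertainty.* Let $X_t=(U_t,V_t)$. Here $(U_t)$ is the stationary binary Markov chain that repeats its last value with probability $2/3$, and $(V_t)$ is an independent IID sequence of integers with $H[V_0]=\infty$. Since $V_0$ is independent of the past, every rival has $H[\overrightarrow X^L\mid R]=\infty$.

If $\infty=\infty$ counted as prescience, the constant rival would qualify, with complexity zero. But $\mathcal S$ is a relabeling of $U_{-1}$, so $H[\mathcal S]=\ln2$, and Theorem 2 would fail.

*Infinite complexity.* Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $X_t$ be independent bits equal to $1$ with probability $\theta$. The past determines $\theta$ by the strong law of large numbers. Hence $p_w=\theta^k(1-\theta)^{L-k}$ for a word of length $L$ with $k$ ones, and $\mathcal S$ is a relabeling of $\theta$.

The rival $R=(\mathcal S,X_{-1})$ is prescient, and $H[R]=H[\mathcal S]=\infty$. Yet $X_{-1}$ is not almost surely a function of $\theta$, so the conclusion of Theorem 3 fails.
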